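# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SIEVE ESTIMATORS IN SEMIMARTINGALE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Semimartingale regression, method of sieves, normal equations, central limit theorem.

*AMS Subject Classification:* Primary 62M09, 62G05; Secondary 60F05.

## ABSTRACT

We give a short proof of the central limit theorem for linear functionals of McKeague's sieve estimator in a semimartingale regression model with $p$ covariates. We keep his moment and non-collinearity conditions, drop his approximation condition, and let the sieve dimension tend to infinity at any rate $o(n)$, in place of $o(n^{1/2})$. His statement is recovered exactly when the second moment matrix of the covariates is diagonal, in particular when $p=1$. In general its centering and covariance must be corrected, as an example with $p=2$ shows. We prove the corrected theorem and determine exactly when the original conclusion holds. His functional limit theorem for continuous martingales also follows, under its original hypotheses and with the corresponding corrections.

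## 1. Introduction

This paper returns to the distribution theory of McKeague (1986b), called *the report* below, for the model

$$X(t)=X(0)+\int_0^t\alpha(s)'Y(s)\,ds+M(t),\qquad t\in[0,1]. \tag{1.1}$$

Here $M$ is a square integrable martingale, $Y=(Y_1,\dots,Y_p)'$ is predictable, and $\alpha=(\alpha_1,\dots,\alpha_p)'$ is an unknown deterministic function. McKeague (1986a) constructed an $L^2$-consistent sieve estimator of $\alpha$ from $n$ independent copies of $(X,Y)$. The main result of the report, its Theorem 2.1, asserts that linear functionals of this estimator are asymptotically normal.

Our purpose is to simplify the proof. The report uses bounds on inverse Gram matrices imported from the earlier paper, a four-term expansion, the Lindeberg–Feller theorem, and an appendix on Euler–Knopp series for inverse operators. We need none of these. We take the inner product determined by the covariates and use the normal equations twice. Testing them against an orthonormal basis gives consistency. Testing them against one projected function then reduces the theorem to the central limit theorem for i.i.d. vectors. The only other ingredient is a variance bound.

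The report's theorem cannot be proved exactly as printed: when $p=2$ it can fail both in its centering and in its covariance. We prove a corrected theorem under weaker hypotheses, and deduce the printed conclusion in every case in which it is true.

Special cases of (1.1) include the additive hazards model of Aalen (1980) and the diffusion model of Nguyen and Pham (1982). Our covariance has the sandwich form familiar from least squares in Aalen's model; see McKeague (1988) and Huffer and McKeague (1991). Projecting the Riesz representer of a functional onto the sieve is a standard device, used by Newey (1994, 1997), Shen (1997) and Chen and Pouzo (2015). That projection also occurs in the report, in coordinates, as its (4.11). Centering at the best approximation from the sieve is customary in series regression, as in Belloni et al. (2015). The two uses of the normal equations parallel Céa's lemma and the Aubin–Nitsche argument for finite elements (Ciarlet, 1978). Variance bounds like ours go back to McKeague (1986a), and our tightness argument is a shortened form of the report's. What we add is the reduction to these few steps, with no need for matrix concentration or empirical process theory, together with the weaker hypotheses and the corrections.

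Section 2 states the limit theorems and Section 3 compares them with the printed statement. The proofs are in Section 4.

## 2. Asymptotic distributions

Let $(X_i,M_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,M,Y)$, with $Y_i=(Y_{i1},\dots,Y_{ip})'$. Integrals without limits are over $[0,1]$. Put

$$K(t)=E\,Y(t)Y(t)',\qquad \hat K_n(t)=\frac1n\sum_{i=1}^nY_i(t)Y_i(t)'.$$

For each $j$ fix a complete orthonormal sequence $(\phi_{jr})_{r\ge1}$ in $L^2[0,1]$. Let $V_n$ consist of the functions $v=(v_1,\dots,v_p)'$ with $v_j\in\operatorname{span}\{\phi_{j1},\dots,\phi_{jd_n}\}$. The sieve estimator $\hat\alpha^{(n)}\in V_n$ is defined by the normal equations

$$\int v'\hat K_n\hat\alpha^{(n)}\,dt=\frac1n\sum_{i=1}^n\int v'Y_i\,dX_i,\qquad v\in V_n, \tag{2.1}$$

whenever the quadratic form $\int v'\hat K_nv\,dt$ is positive definite on $V_n$. In coordinates this is equation (2.2) of the report. Otherwise $\hat\alpha^{(n)}$ may be any measurable choice from $V_n$, such as the one given by a generalized inverse.

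We retain the report's assumptions and their labels. Each is imposed for all $j$.

**(A1)** $\alpha_j\in L^2[0,1]$.

**(A2)** $\sup_tEY_j^4(t)<\infty$.

**(A3)** $\inf_tK_{jj}(t)>0$.

**(A4)** If $p\ge2$, then $\sup_t|K_{jk}(t)|\,[K_{jj}(t)K_{kk}(t)]^{-1/2}<1/(p-1)$ for $k\ne j$.

**(A5)** The function $\nu_j(t)=E\int_0^tY_j^2\,d\langle M\rangle$ is Lipschitz.

Under (A2)–(A4) the eigenvalues of $K(t)$ are bounded away from $0$ and $\infty$; see (4.1). Write

$$L(t)=K(t)^{-1},\qquad U(t)=L(t)Y(t).$$

Three projections of $\alpha$ onto $V_n$ will appear. The report projects each $\alpha_j$ separately, obtaining $\alpha_j^{(n)}$ in $L^2(K_{jj}\,dt)$ and $\alpha_j^{\{n\}}$ in $L^2(dt)$. We use the joint projection

$$\bar\alpha^{(n)}=\operatorname*{arg\,min}_{v\in V_n}\int(\alpha-v)'K(\alpha-v)\,dt .$$

Set $\rho_n^2=\int|\alpha-\alpha^{\{n\}}|^2dt$, where $|\cdot|$ is the Euclidean norm. Completeness gives $\rho_n\to0$ as $d_n\to\infty$. Some statements use the following further conditions from the report.

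**(S1)** $d_n\rho_n^2\to0$.

**(S2)** $n\rho_n^2\to0$.

**(B2)** $d\langle M\rangle_t=q(t)\,dt$, with $\sup_tE[Y_j^4(t)q^2(t)]<\infty$ for all $j$.

**Theorem 2.1.** *Assume (A1)–(A5), $d_n\to\infty$ and $d_n=o(n)$. For any $h_1,\dots,h_p\in L^2[0,1]$,*

$$\Big(\sqrt n\int h_j\,[\hat\alpha_j^{(n)}-\bar\alpha_j^{(n)}]\,dt\Big)_{j=1}^p\xrightarrow{\mathcal D}N(0,\Gamma),\qquad \Gamma_{jk}=E\int h_jh_kU_jU_k\,d\langle M\rangle. \tag{2.2}$$

**Corollary 2.2.** *In Theorem 2.1, $\bar\alpha^{(n)}$ may be replaced by $\alpha^{(n)}$ if $K(t)$ is diagonal for almost all $t$. It may be replaced by any of $\alpha$, $\alpha^{(n)}$, $\alpha^{\{n\}}$ if (S2) holds.*

The next result corresponds to Theorem 2.5 of the report and has the same hypotheses. Let $\hat A_j^{(n)}(t)=\int_0^t\hat\alpha_j^{(n)}ds$ and $\bar A_j^{(n)}(t)=\int_0^t\bar\alpha_j^{(n)}ds$.

**Theorem 2.3.** *Assume (A1)–(A4), (B2), (S1), $d_n\to\infty$ and $d_n=o(n^{1/2})$, and let $M$ be continuous. Then, for each $j$,*

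$$\sqrt n\,(\hat A_j^{(n)}-\bar A_j^{(n)})\xrightarrow{\mathcal D}m_j\quad\text{in }C[0,1],$$

*where $m_j$ is a centered continuous Gaussian martingale with*

$$\operatorname{Cov}(m_j(s),m_j(t))=E\int_0^{s\wedge t}U_j^2\,d\langle M\rangle .$$

*The centering may be changed as in Corollary 2.2, under the conditions given there.*

## 3. Centering the sieve estimators

The report assumes (A1)–(A5), (S1), $d_n\to\infty$ and $d_n=o(n^{1/2})$. With $h=(h_1,\dots,h_p)'$ and $H=Lh$, its Theorem 2.1 asserts that

$$T_n:=\Big(\sqrt n\int h_j\,[\hat\alpha_j^{(n)}-\alpha_j^{(n)}]\,dt\Big)_{j=1}^p\xrightarrow{\mathcal D}N(0,\Sigma),\qquad\Sigma_{jk}=E\int H_jH_kY_jY_k\,d\langle M\rangle. \tag{3.1}$$

The two centerings differ by the deterministic vector $b_n$ with components

$$b_{nj}=\sqrt n\int h_j\,[\bar\alpha_j^{(n)}-\alpha_j^{(n)}]\,dt .$$

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, statement (3.1) holds if and only if $b_n\to0$ and $\Sigma=\Gamma$. Both conditions are met when $K(t)$ is diagonal for almost all $t$, and hence whenever $p=1$.*

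The report's hypotheses guarantee neither condition. Take $p=2$ and let $M$ be a standard Wiener process. Let $\xi_1,\xi_2$ be independent standard normal variables, known at time $0$ and independent of $M$. Put

$$Y_1(t)=\xi_1,\qquad Y_2(t)=\tfrac t2\,\xi_1+\big(1-\tfrac{t^2}4\big)^{1/2}\xi_2,\qquad\alpha(t)=(0,t)',\qquad h(t)=(1,0)'.$$

Use the Haar or Walsh basis, with $d_n$ a power of $2$, $d_n\to\infty$ and $d_n=o(n^{1/4})$. Then $V_n$ consists of the functions that are constant on each dyadic interval of length $1/d_n$.

**Proposition 3.2.** *This example satisfies all the hypotheses of Theorems 2.1 and 2.5 of the report. Nevertheless $\Sigma\ne\Gamma$, and $T_{n1}\to\infty$ in probability.*

Since $h_1\equiv1$, the variable $T_{n1}$ is the value at $t=1$ of the process in the report's Theorem 2.5. So that theorem also needs a corrected centering.

The discrepancies arise at two points in the report's proof. Its term (4.5), treated there as negligible, has mean $\sum_jb_{nj}$. Also, its final Cramér–Wold step does not yield $\Sigma$, because multiplying each $h_j$ by a constant $c_j$ need not multiply $H_j$ by $c_j$. The scalar variance computed just before that step is correct, since $\sum_jH_jY_j=\sum_jh_jU_j$.

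## 4. Proofs of Theorems

**Notation.** Positive constants $c$, $C$ depend only on the model and may change from line to line.

Let $\kappa$ be the largest supremum in (A4), with $\kappa=0$ if $p=1$. For $x\in\mathbb R^p$ put $z_j=|x_j|K_{jj}^{1/2}$. Then

$$x'Kx\ge\sum_jz_j^2-\kappa\sum_{j\ne k}z_jz_k\ge[1-(p-1)\kappa]\sum_jz_j^2 .$$

Together with (A2) and (A3), this gives

$$c|x|^2\le x'K(t)x\le C|x|^2. \tag{4.1}$$

We may therefore give $\mathcal H=L^2([0,1];\mathbb R^p)$ the inner product

$$(f,g)=\int f'Kg\,dt,$$

whose norm $\|\cdot\|$ is equivalent to the usual one. Let $P_n$ be the orthogonal projection onto $V_n$ for this inner product. Then $P_nf\to f$ for every $f\in\mathcal H$. Also $\bar\alpha^{(n)}=P_n\alpha$ and $\|\alpha-P_n\alpha\|\le C\rho_n$.

For $f\in\mathcal H$ define

$$W_n(f)=\frac1n\sum_{i=1}^n\int f'Y_i\,dM_i,\qquad D_nf=L(\hat K_n-K)f,$$

so that $\int f'\hat K_ng\,dt=(f,g)+(D_nf,g)$.

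**Lemma 4.1.** *Under (A2)–(A5), every deterministic $f\in\mathcal H$ satisfies*

$$E\,W_n(f)^2+E\|D_nf\|^2\le C\|f\|^2/n .$$

*Proof.* Both $W_n(f)$ and $(\hat K_n-K)(t)f(t)$ are averages of centered i.i.d. terms. The Itô isometry and (A5) give

$$nE\,W_n(f)^2=E\int(f'Y)^2d\langle M\rangle\le p\sum_j\int f_j^2\,d\nu_j\le C\|f\|^2,$$

a bound which also shows that the stochastic integrals exist. By (4.1) and (A2),

$$nE\|D_nf\|^2\le Cn\int E|(\hat K_n-K)f|^2dt\le C\int|f|^2E|Y|^4dt\le C\|f\|^2.\qquad\square$$

**Proof of Theorem 2.1.** Let $e_1,\dots,e_{pd_n}$ be a deterministic orthonormal basis of $V_n$. On $V_n$ we use the version of $W_n$ obtained by linear extension from this basis. Put

$$\varepsilon_n^2=\sum_r\big[W_n(e_r)^2+\|D_ne_r\|^2\big].$$

Lemma 4.1 gives $E\varepsilon_n^2\le Cd_n/n\to0$. We may thus work on the event $\{\varepsilon_n\le\frac12\}$, whose probability tends to one.

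For $v\in V_n$, the Cauchy–Schwarz inequality gives $\|D_nv\|\le\varepsilon_n\|v\|$. Hence $\int v'\hat K_nv\,dt\ge\frac12\|v\|^2$, and (2.1) applies. Write $\eta_n=\hat\alpha^{(n)}-\alpha$. Substituting (1.1) into (2.1) gives $\int v'\hat K_n\eta_n\,dt=W_n(v)$, that is,

$$(v,\eta_n)=W_n(v)-(D_nv,\eta_n),\qquad v\in V_n. \tag{4.2}$$

*First take $v=e_r$.* By Cauchy–Schwarz,

$$(e_r,\eta_n)^2\le\big[W_n(e_r)^2+\|D_ne_r\|^2\big](1+\|\eta_n\|^2).$$

Sum over $r$ and use $\eta_n-P_n\eta_n=P_n\alpha-\alpha$ to obtain

$$\|\eta_n\|^2\le\|\alpha-P_n\alpha\|^2+\varepsilon_n^2(1+\|\eta_n\|^2).$$

Since $\varepsilon_n^2\le\frac14$, it follows that

$$\|\eta_n\|=O_p\big(\rho_n+\sqrt{d_n/n}\,\big)=o_p(1). \tag{4.3}$$

*Next take $v=P_nf$*, for a fixed $f\in\mathcal H$. Since $P_n\eta_n=\hat\alpha^{(n)}-\bar\alpha^{(n)}$, equation (4.2) becomes

$$\sqrt n\,(f,\hat\alpha^{(n)}-\bar\alpha^{(n)})=\sqrt n\,W_n(P_nf)-(\sqrt n\,D_nP_nf,\eta_n). \tag{4.4}$$

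Apply Lemma 4.1 to the deterministic functions $P_nf$ and $P_nf-f$. It gives $\|\sqrt nD_nP_nf\|=O_p(1)$, so the last term of (4.4) is $o_p(1)$ by Cauchy–Schwarz and (4.3). It also gives $nE\,W_n(P_nf-f)^2\le C\|P_nf-f\|^2\to0$. Therefore

$$\sqrt n\,(f,\hat\alpha^{(n)}-\bar\alpha^{(n)})=\frac1{\sqrt n}\sum_{i=1}^n\int f'Y_i\,dM_i+o_p(1). \tag{4.5}$$

Finally let $\ell_j$ be the $j$th column of $L$, and take $f=h_j\ell_j$ for $j=1,\dots,p$. Then $(f,g)=\int h_jg_j\,dt$ and $f'Y=h_jU_j$. By (4.5), the vector in (2.2) differs by $o_p(1)$ from $n^{-1/2}$ times a sum of $n$ independent copies of $(\int h_jU_j\,dM)_{j=1}^p$. This vector has mean zero and covariance $\Gamma$, so the multivariate central limit theorem gives (2.2). $\square$

**Proof of Corollary 2.2.** If $K$ is diagonal, the minimization defining $\bar\alpha^{(n)}$ separates by coordinates, and $\bar\alpha^{(n)}=\alpha^{(n)}$. In general, each of the three projections is a best approximation to $\alpha$ from $V_n$ in a norm equivalent to $\|\cdot\|$, and so lies within $C\rho_n$ of $\alpha$. Changing the centering therefore changes the $j$th coordinate in (2.2) by at most $C\sqrt n\,\rho_n(\int h_j^2dt)^{1/2}$. This tends to zero under (S2). $\square$

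**Proof of Theorem 2.3.** By Cauchy–Schwarz, (B2) implies (A5), so the proof of Theorem 2.1 applies. Put $f_t=1_{[0,t]}\ell_j$. Then

$$(f_t,\hat\alpha^{(n)}-\bar\alpha^{(n)})=\hat A_j^{(n)}(t)-\bar A_j^{(n)}(t),\qquad\|f_t-f_s\|^2\le C|t-s|.$$

Applying (4.5) to finitely many of the $f_t$ gives convergence of the finite dimensional distributions, with the stated covariance.

Let $Z_n(t)=\sqrt n\,W_n(P_nf_t)$. This process is continuous and vanishes at $0$. On $\{\varepsilon_n\le\frac12\}$, (4.4) and (4.3) give

$$\sup_t\big|\sqrt n(\hat A_j^{(n)}-\bar A_j^{(n)})(t)-Z_n(t)\big|\le C\sqrt n\,\varepsilon_n\|\eta_n\|=O_p\big(\sqrt{d_n}\,\rho_n+d_n/\sqrt n\big)=o_p(1).$$

It remains to prove that $(Z_n)$ is tight. By Kolmogorov's criterion (Billingsley, 1968, Theorem 12.3), it suffices to show that $E|Z_n(t)-Z_n(s)|^4\le C|t-s|^2$.

We use the Burkholder–Davis–Gundy inequality $EN_1^4\le CE\langle N\rangle_1^2$, valid for continuous martingales with $N_0=0$ (Revuz and Yor, 1999, Theorem IV.4.1). For $f\in\mathcal H$ take $N_t=\int_0^tf'Y\,dM$. By Cauchy–Schwarz and (B2),

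$$EN_1^4\le CE\Big(\int|f|^2|Y|^2q\,dt\Big)^2\le C\int|f|^2dt\int|f|^2E[|Y|^4q^2]\,dt\le C\|f\|^4 .$$

Expanding the fourth power of a centered i.i.d. sum gives

$$E[\sqrt n\,W_n(f)]^4=n^{-1}EN_1^4+3(1-n^{-1})(EN_1^2)^2\le C\|f\|^4 .$$

The choice $f=P_n(f_t-f_s)$ yields the required bound.

The centering can be changed because the estimate in the proof of Corollary 2.2 is uniform over $h_j=1_{[0,t]}$. $\square$

**Proof of Theorem 3.1.** Theorem 2.1 says that $T_n-b_n\xrightarrow{\mathcal D}N(0,\Gamma)$, which proves sufficiency. Conversely, if (3.1) holds, comparing characteristic functions gives

$$e^{iu'b_n}\to\exp\{-\tfrac12u'(\Sigma-\Gamma)u\}\qquad\text{for all }u\in\mathbb R^p .$$

The left side has modulus one, so $\Sigma=\Gamma$. The limit is then $1$, and Lévy's continuity theorem, applied to the point masses at $b_n$, gives $b_n\to0$.

If $K$ is diagonal, then $\bar\alpha^{(n)}=\alpha^{(n)}$ and $H_jY_j=h_jU_j$. Hence $b_n=0$ and $\Sigma=\Gamma$. $\square$

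**Proof of Proposition 3.2.** Here $K_{11}=K_{22}=1$, $K_{12}=t/2$, $EY_j^4=3$, $q=1$ and $\rho_n^2=1/(12d_n^2)$. So (A1)–(A5), (B2) and (S1) hold.

Since $h_2=0$, we have $\Gamma_{22}=0$. On the other hand $H_2(t)=-(t/2)/(1-t^2/4)$, so $\Sigma_{22}=\int H_2^2\,dt>0$.

Let $I$ be one of the dyadic intervals, with length $\delta=1/d_n$ and midpoint $\tau$. On $I$ we have $\alpha^{(n)}=(0,\tau)'$, while $\bar\alpha^{(n)}$ is the constant vector satisfying $\int_IK(\alpha-\bar\alpha^{(n)})\,dt=0$. Since $K$ is affine in $t$,

$$\delta K(\tau)\,(\bar\alpha^{(n)}-\alpha^{(n)})=\int_IK(t)\begin{pmatrix}0\\t-\tau\end{pmatrix}dt=\begin{pmatrix}\delta^3/24\\0\end{pmatrix}.$$

Thus on $I$

$$\bar\alpha_1^{(n)}-\alpha_1^{(n)}=\frac{\delta^2}{24(1-\tau^2/4)}\ge\frac1{24d_n^2},$$

and $b_{n1}\ge\sqrt n/(24d_n^2)\to\infty$. By Theorem 2.1 the sequence $T_{n1}-b_{n1}$ is tight, so $T_{n1}\to\infty$ in probability. $\square$
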